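# On the Fastest State-Independent Edge Schedule for Uniformly Quantized Gossip with a Bounded Initial Range

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper considers gossip averaging over a connected network of ν agents, with a uniform quantizer and a step size ε ∈ (0, 1/2]. The communicating pairs are usually drawn independently, and their probabilities are optimized. Here the whole sequence of pairs is designed, without knowledge of the agents' values. For initial values in a fixed interval [0, R], where R ≥ 2 is an integer, the least worst-case number of updates needed for quantized consensus is shown to be Θ(ν² + σ/ε) on every graph. The quantity σ is the smallest total distance from one vertex to all the others, and the constants depend only on R. The lower bound holds for arbitrarily correlated random sequences, and a deterministic periodic sequence attains it. On a path, the optimum is Θ(ν²/ε), whereas every independent selection rule needs Ω(ν³/ε) updates.

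## I. INTRODUCTION

A gossip algorithm computes an average by letting one pair of neighboring agents interact at a time [1]. Over digital channels, the agents can exchange only quantized data. The work [2] treats this constraint for integer states. The papers [3], [4] keep real states and propose an average-preserving update in which only the messages are quantized. For this update, Lavaei and Murray [5], [6] bound the expected convergence time in terms of a hitting time Φ, and choose the edge probabilities by a semidefinite program.

These works select the edges independently, so the last stage of convergence is governed by random walks. The same is true of the later bounds for the integer algorithm. These give O(ν³ log ν) expected updates on every graph with ν vertices, for a fixed initial range [7], [8].

Other selection rules have been studied for other updates. Periodic gossip without quantization is analyzed in [9], and averaging along whole paths in [10]. The work [11] balances integer loads on trees in periodic parallel rounds, and [12] modifies the integer algorithm to exploit a Hamiltonian cycle.

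The proofs in [5] use an auxiliary algorithm driven by a prescribed edge sequence H. They also use the longest time ζ for which H can fail to make progress. This suggests a question that does not appear to have been raised: *how fast can the same update converge if H itself is the design variable?*

This paper answers the question up to a constant factor, for a uniform quantizer and a fixed initial range. Let σ be the minimum, over all vertices, of the sum of the distances to the other vertices. For initial values in [0, R], with an integer R ≥ 2, and a step size ε ∈ (0, 1/2], the following is proved.

- Every deterministic or random sequence chosen independently of the state needs at least (ν² + σ/ε)/40 expected updates in the worst case.
- Some periodic sequence on a spanning tree needs at most 960R(ν² + σ/ε) updates.

Thus, for fixed ε and R, every connected graph is as fast as the complete graph, up to a constant. The topology matters only once ε falls below σ/ν², and then only through σ. On a path, the scheduled quantized algorithm is even faster than its unquantized counterpart under any schedule.

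Section II formulates the problem. Section III proves the bounds and compares them with independent selection. Section IV gives a small example, and Section V concludes.

## II. PROBLEM FORMULATION AND PRELIMINARIES

Let G = (V, E) be a connected graph with ν ≥ 2 vertices and graph distance d. Define

$$\sigma:=\min_{c\in V}\sum_{v\in V}d(c,v).$$

Fix ε ∈ (0, 1/2] and an integer R ≥ 2. Let q round to the nearest integer, with q(r + 1/2) = r for r ∈ ℤ. The number q(xᵢ) is called the *level* of vertex i in the state x.

*Algorithm 1:* A sequence H of edges, called a *schedule*, is given. At time k = 1, 2, …, the endpoints i, j of its k-th edge simultaneously perform

$$x_i\leftarrow x_i+\varepsilon\,(q(x_j)-q(x_i)),\qquad x_j\leftarrow x_j+\varepsilon\,(q(x_i)-q(x_j)).\tag{1}$$

*Definition 1:* A state is a *consensus* if all its levels are equal, or if all its entries lie in (r + 1/2 − ε, r + 1/2 + ε] for one integer r. Let κ(x, H) be the first time at which Algorithm 1, started from x, is at a consensus.

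These are the steady-state sets of [5], and they are invariant under (1).

*Definition 2:* Let

$$t_{\rm det}:=\inf_H\ \sup_{x\in[0,R]^\nu}\kappa(x,H),\qquad t_{\rm rand}:=\inf\ \sup_{x\in[0,R]^\nu}\mathbb E\,\kappa(x,H),$$

where the second infimum is over all probability distributions of H.

Clearly t_rand ≤ t_det. The convergence time t_c(ε) of [5] is the second supremum in the special case of independent, identically distributed edges.

The value of vertex i stays on the lattice xᵢ[0] + εℤ. Let $\alpha_i^r$ and $\beta_i^r$ be the least and greatest points of this lattice with level r. The vectors $\alpha^r$ and $\beta^r$ are fixed by (1), and

$$\beta_i^r-\alpha_i^r\ \ge\ \max\{\varepsilon,\,1-2\varepsilon\}\ \ge\ 1/3.\tag{2}$$

*Lemma 1:* If x ≤ y entrywise and $y-x\in\varepsilon\mathbb Z^\nu$, then these relations persist when both states follow the same schedule. In particular, the largest level never increases and the smallest never decreases.

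*Proof:* The new value of vertex i is (xᵢ − εq(xᵢ)) + εq(xⱼ). Since 0 ≤ q(ξ + ε) − q(ξ) ≤ 1, neither term decreases when its argument grows by ε. The last assertion follows by comparison with $\alpha^r$ and $\beta^r$. ■

States with two adjacent levels have a convenient integer description. A similar encoding is used in [4] for ε = 1/2. The case of one moving token and one source underlies the computation of Φ in [5].

*Definition 3:* For a state whose levels lie in {r, r + 1}, define the *height*, *color* and *charge* of vertex i by

$$h_i:=\left\lceil\frac{x_i-r-1/2}{\varepsilon}\right\rceil,\qquad b_i:=\mathbf 1\{h_i\ge1\},\qquad s_i:=h_i-b_i .$$

Then |sᵢ| ≤ m, where m := ⌈1/ε⌉ − 1 satisfies 1 ≤ m < 1/ε. The update (1) becomes

$$h_i\leftarrow s_i+b_j,\qquad h_j\leftarrow s_j+b_i.\tag{3}$$

Any integer vector h with all |sᵢ| ≤ m is called a *configuration* and is evolved by (3).

*Definition 4:* Each vertex of a configuration holds one *token*, which is black if bᵢ = 1 and white otherwise. The vertex is a *source* if sᵢ > 0 and a *sink* if sᵢ < 0. Let n⁺ and n⁻ be the numbers of sources and sinks. Let S⁺ and S⁻ be their total absolute charges, so that $S^\pm\le mn^\pm$. A configuration is *settled* if all its charges vanish or all its tokens have the same color.

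*Lemma 2:* The following statements hold.

i) An update swaps the two tokens. A source that receives a white token paints it black, and a sink that receives a black token paints it white. Each painting reduces the absolute charge of that vertex by one, and nothing else changes.

ii) The update (3) preserves the entrywise order and the sum Σhᵢ = S⁺ − S⁻ + Σbᵢ. It commutes with h ↦ 1 − h, which exchanges sources with sinks and black with white.

iii) A state with levels in {r, r + 1} is a consensus if and only if its configuration is settled.

*Proof:* Statement (i) is (3), read separately for sᵢ > 0, sᵢ = 0 and sᵢ < 0. For (ii), both sᵢ and bᵢ are nondecreasing in hᵢ, and the reflection sends them to −sᵢ and 1 − bᵢ. For (iii), sᵢ = 0 means exactly that xᵢ ∈ (r + 1/2 − ε, r + 1/2 + ε]. ■

In particular, charges never move and never grow in absolute value. A token at a source is always black, and a token at a sink is always white. The routes of the tokens depend only on the schedule.

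## III. CONVERGENCE TIME

### A. Lower bounds

Both lower bounds use families of test states of the form xᵢ = 1/2 + εhᵢ ∈ [0, 3/2], together with the following observation. Suppose that there are J test states and that, under every schedule, at most 2k/γ of them are settled by time k, for every k. The j-th smallest convergence time is then at least jγ/2, so the average over the test states is at least Jγ/4. Taking the expectation over the schedule gives

$$t_{\rm rand}\ge J\gamma/4.\tag{4}$$

*Proposition 1:* t_rand ≥ ν²/8.

*Proof:* For each ordered pair u ≠ v, set $h_u=0$ and $h_v=2$, and let all other heights be 1. This configuration is unsettled until the token starting at u reaches v. An update moves two tokens, so it settles at most two test states. Apply (4) with J = ν(ν − 1) and γ = 1. ■

The next bound does not follow from the cost of transporting mass. On a bounded-degree expander, any state in $[0,2]^\nu$ can be leveled at a transportation cost O(ν), while σ has order ν log ν. The proof instead shows that a schedule cannot serve many balls at once.

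*Proposition 2:* t_rand ≥ σ/(32ε).

*Proof:* Let B(v, i) be the ball of radius i about v. Let $\rho_v\ge1$ be the least radius with $|B(v,\rho_v)|>\nu/2$. Any two such balls intersect, so $d(u,v)\le\rho_u+\rho_v$. Choosing u with the smallest $\rho_u$ yields

$$J:=\sum_v\rho_v\ \ge\ \frac12\sum_v d(u,v)\ \ge\ \frac\sigma2.$$

Put μ := ⌊1/(2ε)⌋ ≥ 1/(4ε). For v ∈ V and $0\le i<\rho_v$, let $h^{v,i}$ equal μ + 1 on B(v, i) and −μ elsewhere. Run all J configurations under one schedule, denote their colors by $b^{v,i}$, and define

$$\Psi:=\sum_v\sum_{i<\rho_v}\big(\mu+1-h_v^{v,i}\big).$$

Thus each configuration is observed only at its own center. Initially Ψ = 0, and every summand stays nonnegative.

The heights of $h^{v,i}$ sum to at most ν/2, so its tokens cannot all become black. Once it is settled, it therefore has no source, and its summand is at least μ. By (4) with γ = μ, it suffices to show that one update increases Ψ by at most 2.

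Let the selected edge be {u, v}. The inclusion B(v, i) ⊂ B(u, i + 1) and its symmetric counterpart give $|\rho_u-\rho_v|\le1$. By Lemma 2(ii), the inclusion also gives

$$b^{v,i}\le b^{u,i+1}\quad\text{at all times, for }0\le i\le\rho_u-2.\tag{5}$$

Only the summands centered at u or v change. By (3), the increment of Ψ is

$$\Big(\sum_{i<\rho_v}b_v^{v,i}-\sum_{i<\rho_u}b_v^{u,i}\Big)+\Big(\sum_{i<\rho_u}b_u^{u,i}-\sum_{i<\rho_v}b_u^{v,i}\Big).$$

In the first bracket, (5) offsets $\rho_u-1$ of the $\rho_v$ terms of the first sum. This bracket is therefore at most $\rho_v-\rho_u+1$. By symmetry, the second is at most $\rho_u-\rho_v+1$. The two bounds add up to 2. ■

### B. Tours

*Definition 5:* A *tour* is a finite edge sequence during which every token visits every vertex, initial positions included. Let ζ(H) be the length of the shortest prefix of H that is a tour.

By Corollary 1 of [5], this is the quantity ζ of that paper. Following a marker through a periodic tree schedule is the observer technique of [11], and the fact about transpositions used below is due to Dénes [13].

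*Proposition 3:* List the edges of a spanning tree in any order, and repeat the list ν − 1 times. The resulting sequence U is a tour. Moreover,

$$\frac{\nu(\nu-1)}2\ \le\ \min_H\zeta(H)\ \le\ (\nu-1)^2 .$$

Even cycles attain the lower bound, and stars attain the upper bound.

*Proof:* A transposition joining two different cycles of a permutation merges them. Hence one pass through the list permutes the tokens by a single ν-cycle, and U is a tour. The lower bound holds because an update creates at most two of the ν(ν − 1) required visits.

On an even cycle, alternate the two perfect matchings. Each token keeps its direction, so ν − 1 matchings form a tour. On a star, (ν − 1)² visits to leaves are required, and an update creates at most one. ■

*Lemma 3:* If min{S⁺, S⁻} ≤ jν for an integer j ≥ 0, then 2j + 1 consecutive tours settle the configuration.

*Proof:* Suppose that a source and a sink both survive two consecutive tours. Each token visits the sink in the first tour and the source in the second, so it is painted black at least once. Exchanging the roles shows that it is also painted white at least once. Hence S⁺ and S⁻ both decrease by at least ν.

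After 2j tours there is therefore no source or no sink. By symmetry, assume that there is no sink. If a source survives one more tour, then every token has visited it and has stayed black. Otherwise all charges vanish. ■

### C. Sweeps

Lemma 3 alone gives a bound of order mν². To improve it, all but O(ν) units of one kind of charge will be removed in O(mσ) updates.

Fix a vertex c attaining σ and a shortest-path tree rooted at c. Let $D_y$ be the set of descendants of y, including y.

*Definition 6:* Starting from c, move repeatedly from the current vertex y to a child z, chosen with probability $|D_z|/(|D_y|-1)$, until a leaf is reached. A *sweep* consists of the edges of this path, in order. Let $\pi_y$ be the probability that the path contains y.

*Lemma 4:* The following statements hold.

i) $|D_y|\le(\nu-1)\pi_y$ for every y ≠ c.

ii) The sum of $1/\pi_y$ along any downward path from c, with c excluded, is at most ν − 1.

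iii) The expected length of a sweep is at most 2σ/(ν − 1).

*Proof:* Put $w_y:=(|D_y|-1)/\pi_y$. For a child z of y, one has $|D_z|/\pi_z=w_y$, and hence $w_z=w_y-1/\pi_z$. Thus w decreases from ν − 1 at the root to 0 at each leaf. This proves (i) and (ii), with equality in (ii) for a path ending at a leaf.

Let $c,y_1,\dots,y_L$ be the random path. The numbers $1/\pi_{y_j}$ are nondecreasing in j and sum to ν − 1. Chebyshev's sum inequality gives

$$\sigma=\sum_y d(c,y)=\mathbb E\sum_{j=1}^L\frac{j}{\pi_{y_j}}\ \ge\ \frac{\nu-1}{2}\,\mathbb E L .\qquad ■$$

*Lemma 5:* Apply 8mν independent sweeps to a given configuration. For every integer a ≥ 1, the probability that at least a sources and at least a sinks remain is at most $2^\nu e^{-ma}$.

*Proof:* Fix a set A of a initial sources. Call a sweep *relevant* if, at its start, the token at c is white and all vertices of A are still sources. Let N be the number of relevant sweeps. It will be shown that

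$$\mathbb P(N\ge4m\nu)\le e^{-ma}.\tag{6}$$

If c ∈ A then N = 0, so assume that c ∉ A. For y ≠ c, set

$$\theta_y:=\frac{|A\cap D_y|}{(\nu-1)\pi_y}.$$

Lemma 4(i) gives $\theta_y\le1$. Summing Lemma 4(ii) over the paths to the vertices of A gives $\sum_y\theta_y\le a$.

If the t-th sweep is relevant and its path contains a source, let $X_t:=\theta_y$, where y is the first source on the path. Otherwise let $X_t:=0$. In the first case the sweep carries the white token from c to y, and y loses a unit of charge. Each y can therefore occur at most m times, which yields

$$\sum_tX_t\le ma.\tag{7}$$

At the start of a relevant sweep, consider the sources that have no source as a proper ancestor. Their subtrees are disjoint and cover A. Summing over these sources gives

$$\mathbb E[X_t\mid\text{past}]=\sum_y\pi_y\theta_y=\frac a{\nu-1}.$$

Since $e^{-X}\le1-X/2$ on [0, 1], it follows that $\mathbb E[e^{-X_t}\mid\text{past}]\le e^{-a/(2\nu)}$ for a relevant sweep. Relevance is determined by the past, so

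$$\mathbb E\exp\Big(\frac{aN}{2\nu}-\sum_tX_t\Big)\le1.$$

Together with (7) and Markov's inequality, this proves (6). By symmetry, (6) also holds for a set of sinks, with black in place of white.

At least 4mν of the sweeps start with the same color at c. If a sources and a sinks remain, then the event in (6) occurs for some set of sources or some set of sinks. There are at most $2^\nu$ such sets. ■

*Lemma 6:* There is a fixed edge sequence W of length at most 64mσ with the following property. For every configuration with n charged vertices, the configuration obtained by applying W satisfies

$$m\min\{n^+,n^-\}\le3\nu+n\ln m.\tag{8}$$

*Proof:* Let W consist of 8mν independent sweeps. By Lemma 5, a given configuration violates (8) with probability at most $2^\nu e^{-3\nu}m^{-n}$. A vertex has 2 uncharged and 2m charged heights, so the sum of $m^{-n}$ over all configurations is $4^\nu$. Hence (8) fails for some configuration with probability at most $(8e^{-3})^\nu<0.4^\nu<1/2$.

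By Lemma 4(iii), the expected length of W is at most 32mσ. The length therefore exceeds 64mσ with probability at most 1/2, and some outcome meets both requirements. ■

The logarithm in (8) comes from the union bound. It can be removed by repeating W, since the later runs can be compared with configurations that have few charged vertices.

*Proposition 4:* After three applications of W, every configuration satisfies min{S⁺, S⁻} ≤ 12ν.

*Proof:* Put ℓ := ln m and K := (3 + ℓ)ν. Let g be the configuration after the first application. By (8) and symmetry, it can be assumed that g has n₁ sources, with mn₁ ≤ K. There is nothing to prove if n₁ = 0, so assume that m ≤ K.

Define n₂ := ⌊(2K + ν)/m⌋ + 1. Then 2K + ν < mn₂ ≤ 4K, and consequently

$$(n_1+n_2)\ell\ \le\ 5\nu(3\ell+\ell^2)e^{-\ell}\ \le\ 5\nu\Big(\frac3e+\frac4{e^2}\Big)\ \le\ 9\nu.\tag{9}$$

If fewer than n₂ sinks survive the second application, then at most n₁ + n₂ charged vertices remain. The claim follows from (8) and (9) for the third application.

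Otherwise, let B be a set of n₂ sinks that survive the second application. Obtain g′ from g by lowering the heights on B to −m. The vertices of B are sinks throughout the run of W from g. Hence the runs from g and g′ have the same colors at all times, and the same heights outside B.

Obtain g″ ≥ g′ by raising the heights of all sinks outside B to 0. By Lemma 2(ii), every source that survives W from g also survives W from g″.

The configuration g″ has exactly n₁ + n₂ ≤ ν charged vertices. Since S⁺ − S⁻ + Σbᵢ is conserved, its total sink charge can decrease by at most mn₁ + ν ≤ K + ν. After W it therefore satisfies

$$mn^-\ \ge\ S^-\ \ge\ mn_2-K-\nu\ >\ K\ \ge\ 3\nu+(n_1+n_2)\ell .$$

Thus the minimum in (8) is attained by the sources, and (9) gives mn⁺ ≤ 12ν. The run from g then has S⁺ ≤ 12ν, and the third application cannot increase S⁺. ■

### D. Optimal schedules

It remains to pass from two levels to arbitrary states.

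*Lemma 7:* If a finite sequence Π settles every configuration, then 5R repetitions of Π bring every $x\in[0,R]^\nu$ to a consensus.

*Proof:* Let l and u be the smallest and largest levels of the current state x, and suppose that u − l ≥ 2. Define

$$F^+:=\sum_i(x_i-\beta_i^{u-1})_+,\qquad F^-:=\sum_i(\alpha_i^{l+1}-x_i)_+ .$$

A vertex contributes to at most one of these sums, and by at most 1 + ε. Hence 0 ≤ F⁺ + F⁻ ≤ 3ν/2.

Suppose that both levels l and u survive one application of Π. The state $y:=\max\{x,\alpha^{u-1}\}$, taken entrywise, has levels in {u − 1, u}. Its image under Π is settled. This image dominates the image of x by Lemma 1, so it contains a black token. It therefore has no sink, which means that it dominates $\beta^{u-1}$. Conservation of the sum now gives

$$F^+_{\rm new}\le\sum_i(y_i-\beta_i^{u-1})=F^+-\sum_i(\beta_i^{u-1}-y_i)_+ .$$

The same argument for $z:=\min\{x,\beta^{l+1}\}$ gives

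$$F^-_{\rm new}\le F^--\sum_i(z_i-\alpha_i^{l+1})_+ .$$

For each i, the two subtracted terms add up to at least 1/3, by (2):

- If q(xᵢ) ≤ u − 2, the first term equals $\beta_i^{u-1}-\alpha_i^{u-1}$.
- If q(xᵢ) ≥ l + 2, the second term equals $\beta_i^{l+1}-\alpha_i^{l+1}$.
- Otherwise q(xᵢ) = u − 1 = l + 1, and their sum equals $\beta_i^{l+1}-\alpha_i^{l+1}$.

So F⁺ + F⁻ decreases by at least ν/3, which cannot happen five times in a row. Five applications thus reduce u − l. After 5(R − 1) applications one has u − l ≤ 1, and one more application reaches a consensus. ■

*Theorem 1:* For every connected graph with ν ≥ 2 vertices, every ε ∈ (0, 1/2] and every integer R ≥ 2, the uniformly quantized Algorithm 1 satisfies

$$\frac1{40}\Big(\nu^2+\frac\sigma\varepsilon\Big)\ \le\ t_{\rm rand}\ \le\ t_{\rm det}\ \le\ 960R\Big(\nu^2+\frac\sigma\varepsilon\Big).$$

The upper bound holds for a periodic schedule that depends only on G and ε, and uses only the edges of a spanning tree.

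*Proof:* Propositions 1 and 2 give ν² + σ/ε ≤ (8 + 32)t_rand. For the upper bound, let Π consist of 3 copies of W followed by 25 copies of U, built on the same tree. By Proposition 4 and Lemma 3, Π settles every configuration. Its length is at most 192σ/ε + 25ν². Now apply Lemma 7. ■

*Remark 1:* The sequence W is obtained by sampling. If samples are redrawn until the length requirement is met, the resulting schedule satisfies the upper bound for all initial states simultaneously, with probability at least $1-2(0.4)^\nu$.

When ε is fixed, or σ has order ν², an explicit schedule already has the optimal order for fixed R.

*Corollary 1:* Cycling through the edges of any spanning tree, in any fixed order, reaches a consensus from every $x\in[0,R]^\nu$ within 10Rν²/ε updates.

*Proof:* Every configuration has min{S⁺, S⁻} ≤ mν/2. By Lemma 3, it is settled by m + 2 ≤ 2/ε copies of U. Apply Lemma 7. ■

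### E. Special graphs

To measure the gain over [5], a lower bound valid for all edge probabilities is needed.

*Proposition 5:* Let the edges be drawn independently from any fixed distribution. If φ: V → ℝ sums to zero and changes by at most 1 across each edge, then

$$t_c(\varepsilon)\ge\frac1{4\varepsilon}\sum_v\varphi_v^2 .$$

*Proof:* Assume that t_c(ε) is finite and φ ≠ 0. Let λ be the second smallest eigenvalue of the Laplacian weighted by the edge probabilities. These probabilities sum to 1, so the Rayleigh quotient gives $\lambda\le1/\sum_v\varphi_v^2$. Choose a corresponding eigenvector f with $\sum f_v=0$ and $\sum|f_v|=2$.

Let V⁺ and V⁻ be disjoint sets carrying the ⌊ν/2⌋ largest and the ⌊ν/2⌋ smallest entries of f. With μ as in Proposition 2, start from the height μ + 1 on V⁺, −μ on V⁻, and 0 on the remaining vertex, if any. The heights sum to ⌊ν/2⌋. A settled configuration with this sum is the indicator of a set of ⌊ν/2⌋ vertices. Hence ⟨f, h⟩ must decrease by at least

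$$\mu\Big(\sum_{V^+}f_v-\sum_{V^-}f_v\Big)=\mu\sum_v|f_v-\operatorname{median}f|\ \ge\ \frac\mu2\sum_v|f_v|=\mu .$$

Its expected decrease in one update is λ⟨f, b⟩ ≤ λ. Optional stopping gives λt_c(ε) ≥ μ ≥ 1/(4ε). ■

For a path or a square grid of side n, a centered coordinate φ yields t_c(ε) ≥ ν(n² − 1)/(48ε). For fixed R, the orders are as follows.

| Graph | Best schedule | Any independent selection |
|---|---|---|
| Path | Θ(ν²/ε) | Ω(ν³/ε) |
| Square grid | $\Theta(\nu^2+\nu^{3/2}/\varepsilon)$ | Ω(ν²/ε) |

Theorem 1 also gives Θ(ν² + ν/ε) for complete graphs and stars, and Θ(ν² + (ν log ν)/ε) for bounded-degree expanders.

The last result shows that the factor R cannot be dropped from Theorem 1. Its second part is a version of the familiar diffusive limitation of linear averaging; see [14] for related bounds.

*Proposition 6:* Let G be a path.

i) For 2 ≤ R ≤ ν, both t_det and t_rand are Θ(Rν²/ε), with absolute constants.

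ii) If q is replaced by the identity in (1), then some $x\in[0,R]^\nu$ needs Ω(ν³/ε) updates, under every schedule, before all values are within distance 1 of one another.

*Proof:* Number the vertices 1, …, ν along the path. Put φᵢ := i − (ν + 1)/2 and Q := Σ(φᵢ)₊ = ⌊ν²/4⌋/2. Start from xᵢ = R where φᵢ > 0, and xᵢ = 0 elsewhere.

Suppose that all values are within distance 1 after k updates, as is the case at a consensus. Let $\delta_t$ be the absolute difference of the two messages in the t-th update. The sum Σφᵢxᵢ has fallen from RQ to at most Q, so

$$\Delta:=\sum_t\delta_t\ \ge\ \frac{(R-1)Q}{\varepsilon}\ \ge\ \frac{RQ}{2\varepsilon}.$$

The energy Σ(xᵢ − R/2)² starts at νR²/4. The t-th update decreases it by $2\varepsilon\delta_t(|x_i-x_j|-\varepsilon\delta_t)$.

Without quantization, this decrease is at least $\varepsilon\delta_t^2$. The Cauchy–Schwarz inequality gives Δ² ≤ kνR²/(4ε), so k ≥ Q²/(νε). This proves (ii).

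With quantization, $|x_i-x_j|\ge\delta_t-1$, and the decrease is at least $\varepsilon\delta_t(\delta_t-2)$. Hence Δ² ≤ k(2Δ + νR²/(4ε)), which implies

$$k\ge\min\Big\{\frac{RQ}{8\varepsilon},\ \frac{Q^2}{2\nu\varepsilon}\Big\}.$$

For R ≤ ν this is Ω(Rν²/ε). Corollary 1 gives the matching upper bound. ■

*Remark 2:* On a path with R much smaller than ν, rounding the messages thus speeds up scheduled gossip by a factor of order at least ν/R, at the same step size. A token carries the amount ε along its route undiminished, whereas the linear update spreads that amount out.

## IV. NUMERICAL EXAMPLE

Consider the graph with the edges 12, 23, 24, 34, 35 and 45, which is studied in [5]. The quantity Φ is the worst expected time for a given token to reach a given vertex. The values reported there are Φ = 36 for equal probabilities and Φ = 23.1292 for the solution of the semidefinite program.

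Repeat the list 12, 34, 23, 45 instead. The successive passes arrange the five tokens as

ABCDE → BDAEC → DEBCA → ECDAB → CAEBD.

Every token has visited every vertex after 16 updates, with certainty.

For this graph σ = 5, attained at vertex 2. On the tree with the edges 21, 23, 24 and 35, the sweeps are (21), (24) and (23, 35). Their probabilities are 1/4, 1/4 and 1/2, and the sum in Lemma 4(ii) equals 4 along each of them.

## V. CONCLUSIONS

The edge sequence of uniformly quantized gossip has been treated as a design variable. For ε ∈ (0, 1/2] and a fixed initial range [0, R] with R ≥ 2, the optimal worst-case number of updates among state-independent schedules is Θ(ν² + σ/ε) on every connected graph. Randomness and edges outside one spanning tree can save only a constant factor, while independent selection can lose a factor of order ν.

The optimal schedule leaves the update rule unchanged, but it is computed from the graph and requires the agents to follow a common order. The dependence on R has been determined for paths with R ≤ ν. For general graphs and growing R, the two bounds of Theorem 1 differ by a factor of order R.
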